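# Two-stage stochastic matching and spanning tree problems: the limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier, Gourvès, Monnot and Spanjaard proved that the two-stage stochastic maximum matching and maximum spanning tree problems are **APX**-complete. They asked for the gap with their approximation ratio, which tends to 1/2, to be closed. We nearly close it for bipartite matching, with nonnegative weights and explicitly listed scenarios. Assuming the Unique Games Conjecture, it is **NP**-hard to achieve any ratio above 4/5, while a randomized algorithm achieves 7/9. The ratio 4/5 is achieved, and is optimal under the same conjecture, when the edges of positive weight in each scenario are pairwise non-adjacent. The hardness comes from a general reduction, which also gives a conditional bound of 5/6 for a one-sided model where 0.828 is known to be achievable. For spanning trees we show, without any conjecture, that every ratio above $\mathrm e/(\mathrm e+1)\approx0.731$ is **NP**-hard.

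*Key words:* Stochastic programming, Hardness of approximation, Approximation algorithms, Matching, Maximum spanning tree

## 1 Introduction

In a two-stage problem, part of a solution is fixed while the future is known only through a probability distribution. The rest is chosen once the future is revealed. For packing problems, committing to everything at once and postponing everything are both easy, and the better of the two earns half of the optimum. This article asks how much more an efficient algorithm can earn.

We use the model of [6,12]. An instance consists of a graph $G=(V,E)$, first-stage weights $w_0$, and a list of $r$ scenarios. Scenario $s$ has probability $p_s$ and weights $w_s$. All weights are nonnegative rationals, and $r$ is part of the input. A solution is a tuple $(E_0,E_1,\dots,E_r)$ of edge sets with $E_0\cap E_s=\emptyset$ for $s\ge1$. Its value is

$$w_0(E_0)+\sum_{s=1}^r p_s\,w_s(E_s).$$

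In 2-Stage max Mat every $E_0\cup E_s$ must be a matching. In 2-Stage max ST it must be a spanning tree.

We call an edge *positive* in the first stage, or in a scenario, if it has positive weight there. A matching instance is *one-sided* if $V$ can be partitioned into $O,B_1,B_2$ so that positive first-stage edges join $O$ to $B_1$ and positive second-stage edges join $O$ to $B_2$.

### 1.1 Related work

Kong and Schaefer [12] introduced 2-Stage max Mat and obtained the ratio 1/2. Escoffier, Gourvès, Monnot and Spanjaard [6] introduced 2-Stage max ST. For both problems they obtained the ratio $r/(2r-1)$ and proved **APX**-completeness.

Zhou, Gu, Du and Sun [18] study the extension of 2-Stage max ST to matroids. They obtain the ratio $r/(2r-2)$ for $r\ge2$, and **NP**-hardness above 4/5 for binary matroids. For graphs, they exclude an approximation scheme with three scenarios.

Pollner, Saberi and Wikum [14] treat one-sided matching instances. Their ratio $2\sqrt2-2\approx0.828$ equals the integrality gap of the natural linear program, and they note that there is no approximation scheme unless **P**=**NP**. Our algorithm follows their plan: scale the first stage, round it, and analyse each scenario on a forest. In our setting both ends of a second-stage edge may already be matched, which requires a different analysis.

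Raghavendra [15] converts integrality gaps into Unique Games hardness for constraint satisfaction problems. Theorem 4 below is in that spirit, but it starts from a different relaxation, in which the two stages only have to agree on marginal probabilities. Its decoding step is that of Khot, Kindler, Mossel and O'Donnell [11]. Its first-stage graph, a union of many overlapping matchings on a cube, was suggested by the Ruzsa–Szemerédi constructions used for streaming lower bounds [9]. Our spanning tree reduction adapts Feige's reduction for maximum coverage [7].

### 1.2 Contribution and organization of the article

We write *UG-hard* for **NP**-hard assuming the Unique Games Conjecture. The results are as follows.

| Problem | Achievable ratio | Hard above |
|---|---|---|
| Bipartite matching | 7/9, randomized | 4/5, UG-hard |
| Bipartite matching, positive edges of each scenario pairwise non-adjacent | 4/5 | 4/5, UG-hard |
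| One-sided matching | $2\sqrt2-2$, from [14] | 5/6, UG-hard |
| Spanning tree | $r/(2r-2)$, from [18] | $\mathrm e/(\mathrm e+1)$, **NP**-hard |

The last column is the main contribution. To our knowledge, only **APX**-hardness was known for 2-Stage max Mat and 2-Stage max ST.

Section 2 collects preliminary remarks. Section 3 proves the hardness results, first for spanning trees and then for matchings. Section 4 gives the algorithm, and Section 5 states what remains open.

## 2 Preliminary remarks

*Claim 1. In both problems we may assume that $E_0$ contains only positive edges. In 2-Stage max ST on a connected graph, it suffices that each $E_0\cup E_s$ be a forest.*

A first-stage edge of weight zero can be moved into every $E_s$ without loss, as observed in [6]. A forest can be completed in the second stage, also without loss.

For a matching instance and $A\subseteq V$, let $\nu_s(A)$ be the maximum $w_s$-weight of a matching in $G[A]$, and put $f(A)=\sum_s p_s\nu_s(A)$. The function $f$ is nondecreasing.

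A *fractional matching* is a vector $q\in\mathbb R_{\ge0}^E$ with $q(v):=\sum_{e\ni v}q_e\le1$ for all $v$. Let $A_q$ contain each vertex $v$ independently with probability $1-q(v)$, and define

$$\Phi(q)=w_0\cdot q+\mathbb E f(A_q).$$

If $q$ is integral, $\Phi(q)$ is the value of the best solution with first stage $q$.

*Claim 2. If $G$ is bipartite, a fractional matching $q$ can be rounded in randomized polynomial time to a solution of expected value at least $\Phi(q)$.*

We use pipage rounding [1]. Take a cycle or a maximal path among the edges with $0<q_e<1$, and alternately add and subtract a number $t$ along it. On a cycle no $q(v)$ changes, so $\Phi$ is affine in $t$.

On a path only the loads of the two ends change. They move in opposite directions if the ends lie on the same side of $G$, and in the same direction otherwise. By Shapley's theorem [17], for $u,v\notin A$ the quantity

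$$\nu_s(A\cup\{u,v\})-\nu_s(A\cup\{u\})-\nu_s(A\cup\{v\})+\nu_s(A)$$

is nonpositive if $u,v$ lie on the same side, and nonnegative otherwise. Hence $\Phi$ is convex in $t$ in both cases.

Move to one of the two extreme feasible values of $t$, at random with mean zero. One more edge becomes integral, and $\Phi$ does not decrease in expectation. Repeating this proves the claim. If $\Phi$ can be evaluated in polynomial time, choosing the better extreme makes the procedure deterministic.

Our reductions start from *Label Cover*. An instance is a bipartite graph on $X\cup Y$, alphabets $\Gamma$ for $X$ and $\Sigma$ for $Y$, and a map $\pi_{ab}:\Sigma\to\Gamma$ for each edge $[a,b]$ with $a\in X$, $b\in Y$. A labeling $\ell$ satisfies $[a,b]$ if $\pi_{ab}(\ell(b))=\ell(a)$. The *value* is the largest fraction of edges that a labeling satisfies.

- For every $\delta>0$ there are alphabets for which it is **NP**-hard to distinguish value 1 from value at most $\delta$ [2,3,16].
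- The *Unique Games Conjecture* [10] states that for every $\delta>0$ there is an $R$ for which it is **NP**-hard to distinguish value at least $1-\delta$ from value at most $\delta$, when $\Sigma=\Gamma=[R]$ and all the maps are bijections.

A *random* $a\in X$ always means the endpoint of a uniformly random edge. If $b$ is then a uniformly random neighbor of $a$, the edge $[a,b]$ is uniform.

## 3 Computational complexity

### 3.1 The case of the maximum spanning tree problem

In the reduction, first-stage edges attach *clients* to *hubs*, and a scenario rewards keeping a certain set of clients in different components. We first build one layer of this structure.

**Lemma 1** *For every $\varepsilon>0$ there are constants $\delta>0$ and $k\ge1/\varepsilon$ with the following property. From a Label Cover instance over the alphabets associated with $\delta$, one can construct in polynomial time a bipartite graph $H$ between a set $I$ of clients and a set $J$ of $k$ hubs, and an explicit distribution of $k$-element sets $Q\subseteq I$, such that:*

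*(i) If the value is 1, each client can be assigned to an adjacent hub so that the assignment is injective on every $Q$ in the support.*

*(ii) Suppose the value is at most $\delta$. Fix $F\subseteq E(H)$ and a partition $\mathcal P$ of $J$. Let $N(Q)$ be the number of edges of $F$ incident to $Q$, and $K(Q)$ the number of classes of $\mathcal P$ that these edges meet. Then*

$$\mathbb E K(Q)\le\frac1{\mathrm e}\,\mathbb E N(Q)+\Big(1-\frac2{\mathrm e}\Big)|\mathcal P|+\varepsilon k .$$

PROOF. Put $n=\lceil8/\varepsilon\rceil$ and $\delta=\varepsilon/(16n^2)$. Let $m$ be a sufficiently large constant, chosen after the alphabets, and put $k=nm$.

The clients are the triples $(b,i,\sigma)$ with $b\in Y$, $i\in[n]$ and $\sigma:\Sigma\to J$. Such a client is adjacent to the hubs in the image of $\sigma$.

To draw $Q$, choose a random $a\in X$ and then, independently:

- neighbors $b_1,\dots,b_n$ of $a$, writing $\pi_i=\pi_{ab_i}$;
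- a uniform bijection $\rho_\gamma:[n]\times[m]\to J$ for each $\gamma\in\Gamma$;
- a uniform permutation $\tau_{i,\lambda}$ of $[m]$ for each $i\in[n]$ and $\lambda\in\Sigma$.

The set $Q$ consists of the $k$ distinct clients $(b_i,i,\sigma_{i,t})$, for $i\in[n]$ and $t\in[m]$, where

$$\sigma_{i,t}(\lambda)=\rho_{\pi_i(\lambda)}\big(i,\tau_{i,\lambda}(t)\big).$$

For (i), take a labeling $\ell$ satisfying every edge and assign $(b,i,\sigma)$ to $\sigma(\ell(b))$. The client of $Q$ indexed by $(i,t)$ goes to $\rho_{\ell(a)}(i,\tau_{i,\ell(b_i)}(t))$. These hubs are distinct.

For (ii), classes with more than $4/\varepsilon$ hubs contribute at most $\varepsilon k/4$ to $K(Q)$. Fix any other class $C$, and let $N_C$ count the edges of $F$ between $Q$ and $C$. Since there are at most $k$ classes, it suffices to prove

$$\Pr[N_C>0]\le\frac{\mathbb E N_C}{\mathrm e}+1-\frac2{\mathrm e}+\frac{3\varepsilon}4. \tag{1}$$

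Condition on $a,b_1,\dots,b_n$. For $j\in C$ and $\gamma\in\Gamma$, let $\xi_{j,\gamma}$ be the first coordinate of $\rho_\gamma^{-1}(j)$. Call a triple $(j,i,\lambda)$ *active* if $\xi_{j,\pi_i(\lambda)}=i$. This happens exactly when $\sigma_{i,t}(\lambda)=j$ for some $t$, which is then unique. Every edge of $H$ between $Q$ and $C$ comes from an active triple.

Consider the following ideal experiment. The $\xi_{j,\gamma}$ are independent and uniform in $[n]$. Each active triple $(j,i,\lambda)$ receives its own client $(b_i,i,\sigma)$, where $\sigma$ is independent and uniform subject to $\sigma(\lambda)=j$. The variable $N_C$ counts the active triples whose client is joined to $j$ in $F$.

The two experiments can be coupled so that they agree with probability $1-O(1/m)$. To see this, reveal the values $\rho_\gamma^{-1}(j)$, then the index $t$ of each active triple, and then the remaining values of its map $\sigma_{i,t}$. The number of queries to the random bijections is bounded independently of $m$. Each new answer is uniform among the unused values. With probability $1-O(1/m)$, different active triples have different indices $t$, and none of the queries was determined by an earlier one.

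As $N_C$ is bounded independently of $m$, for large $m$ it suffices to prove (1) in the ideal experiment, with $\varepsilon/2$ in place of $3\varepsilon/4$.

Let $P_{b,i}(j,\lambda)$ be the probability that $(b,i,\sigma)$ is joined to $j$ in $F$, for $\sigma$ uniform subject to $\sigma(\lambda)=j$. Put

$$y_{b,i}(\lambda)=\sum_{j\in C}P_{b,i}(j,\lambda),\qquad |y_{b,i}|=\sum_\lambda y_{b,i}(\lambda),\qquad \mu=\frac1n\sum_i|y_{b_i,i}|.$$

Then $\mu$ is the conditional expectation of $N_C$. If $\mu\ge2$, we have $\mu/\mathrm e+1-2/\mathrm e\ge1$ and there is nothing to prove. Suppose $\mu<2$, so that $|y_{b_i,i}|\le2n$ for all $i$.

Group the active triples according to the pair $(j,\gamma)$, where $\gamma=\pi_i(\lambda)$. The groups are independent. Group $(j,\gamma)$ contributes to $N_C$ with some probability

$$s_{j,\gamma}\le\frac1n\sum_i\min\Big\{1,\sum_{\lambda\in\pi_i^{-1}(\gamma)}P_{b_i,i}(j,\lambda)\Big\}.$$

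We have $\sum s_{j,\gamma}\le\mu$, and $0\le\mathrm e^{-s}-(1-s)\le s^2$ for $s\ge0$. Using the tangent to $1-\mathrm e^{-\mu}$ at $\mu=1$, the conditional probability that $N_C>0$ is

$$1-\prod(1-s_{j,\gamma})\le1-\mathrm e^{-\mu}+\sum s_{j,\gamma}^2\le\frac\mu{\mathrm e}+1-\frac2{\mathrm e}+\sum s_{j,\gamma}^2 .$$

Let $\bar y_{b,i}=y_{b,i}$ if $|y_{b,i}|\le2n$, and $\bar y_{b,i}=0$ otherwise. Expanding the squares gives

$$\sum s_{j,\gamma}^2\le\frac2n+\frac1{n^2}\sum_{i\ne i'}W_{ii'},\qquad W_{ii'}=\sum_{\pi_i(\lambda)=\pi_{i'}(\lambda')}\bar y_{b_i,i}(\lambda)\,\bar y_{b_{i'},i'}(\lambda').$$

Now remove the conditioning and fix $i\ne i'$. Give each $b\in Y$ the label $\lambda$ with probability at least $\bar y_{b,i}(\lambda)/(2n)$. For each $a\in X$, choose a random neighbor $b'$, choose $\lambda'$ with probability at least $\bar y_{b',i'}(\lambda')/(2n)$, and give $a$ the label $\pi_{ab'}(\lambda')$.

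In expectation this labeling satisfies a fraction at least $\mathbb E W_{ii'}/(4n^2)$ of the edges. Hence $\mathbb E W_{ii'}\le4n^2\delta$. The average error term is at most $2/n+4n^2\delta\le\varepsilon/2$, as required. □

**Theorem 2** *It is **NP**-hard to approximate 2-Stage max ST within any constant ratio greater than $\mathrm e/(\mathrm e+1)$.*

PROOF. Fix $\varepsilon>0$ and an integer $L$, and apply Lemma 1. Put $\alpha=1-1/\mathrm e$ and $\psi=1-2/\mathrm e$. For every $Q$ in the support, fix a bijection between $Q$ and $J$. Below, $\mathbf Q=(Q_1,\dots,Q_t)$ is a sequence of sets from the support, and $\Pr[\mathbf Q]$ is its probability under independent draws.

We build the instance as follows.

- Start with a copy $V(\emptyset)$ of $J$.
- For $t=1,\dots,L$ and each $\mathbf Q$ of length $t-1$, add a new copy of $I$. Join it to $V(\mathbf Q)$ by a copy of $H$, with $V(\mathbf Q)$ in the role of $J$. Let $V(\mathbf Q,Q)$ be the copy of $Q$ among these new clients.
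- In that copy of $H$, each edge at client $c$ has first-stage weight $\alpha\,\psi^{L-t}\Pr[\mathbf Q]\Pr[c\in Q]$.
- Each $\mathbf Q$ of length $L$ is a scenario of probability $\Pr[\mathbf Q]$. Add a path with vertex set $V(\mathbf Q)$, whose edges have weight 1 in this scenario.

All other weights are zero, and we add edges of weight zero to make the graph connected. The size is polynomial because $L$ is constant.

By Claim 1, consider a forest $E_0$ of positive first-stage edges. For a random scenario, write $V_t=V(Q_1,\dots,Q_t)$. Let $N_t$ count the edges of $E_0$ between $V_t$ and $V_{t-1}$, and let $Z$ count the components of $E_0$ that meet $V_L$. The best completion uses $Z-1$ edges of the scenario's path. The value obtained from $E_0$ is therefore

$$\alpha\sum_{t=1}^L\psi^{L-t}\,\mathbb E N_t+\mathbb E Z-1. \tag{2}$$

Put $S=\sum_{j=0}^{L-1}\psi^j$.

Suppose the Label Cover instance has value 1. Use the assignment of Lemma 1(i) in every copy of $H$. Each client gets one parent in the preceding level, so the result is a forest. The vertices of $V_L$ have distinct ancestors at every level. Thus $N_t=Z=k$, and (2) equals $\alpha kS+k-1$.

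Suppose instead that the value is at most $\delta$. Consider the subforest of $E_0$ induced by $V_0\cup\dots\cup V_t$, and let $Z_t$ count its components that meet $V_t$. Then $Z_0=k$ and $Z\le Z_L$.

Given $Q_1,\dots,Q_{t-1}$, the preceding subforest partitions $V_{t-1}$ into $Z_{t-1}$ classes. Let $K_t$ of these be joined to $V_t$ by $E_0$. Contracting them gives a forest with $k+K_t$ vertices and $N_t$ edges, so $Z_t=k+K_t-N_t$. Lemma 1(ii) yields

$$\alpha\,\mathbb E N_t+\mathbb E Z_t-\psi\,\mathbb E Z_{t-1}\le(1+\varepsilon)k .$$

Multiply by $\psi^{L-t}$ and sum over $t$. This bounds (2) by $(1+\varepsilon)kS+\psi^Lk$.

As $L\to\infty$ and $\varepsilon\to0$, we have $S\to\mathrm e/2$ and $k\to\infty$. The ratio of the two bounds tends to

$$\frac{\mathrm e/2}{(\mathrm e-1)/2+1}=\frac{\mathrm e}{\mathrm e+1}. \qquad\square$$

### 3.2 The case of the maximum matching problem

A *template* consists of an instance of 2-Stage max Mat, a family $(A_\omega)_{\omega\in\Omega}$ of subsets of $V$ indexed by a finite set, and a rational fractional matching $x$ such that

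$$x(v)\le\Pr_\omega[v\notin A_\omega]\qquad\text{for all }v\in V. \tag{3}$$

Here $\omega$ is uniform in $\Omega$. We associate two numbers with a template:

$$c=w_0\cdot x+\mathbb E_\omega f(A_\omega),\qquad c'=\max\{\Phi(q):q\text{ is a fractional matching}\}.$$

The value $c$ is usually not attainable. Condition (3) concerns only marginals, so $x$ need not be an average of matchings that avoid the respective sets $A_\omega$. Our reduction makes $c$ nearly attainable when a good labeling exists, and keeps the optimum close to $c'$ or below otherwise.

We need some standard analysis on $\Omega^R$ with the uniform measure [13, Chapters 8 and 10]. Fix $0<\eta<1$. A *noisy copy* of $z\in\Omega^R$ is obtained by resampling each coordinate independently with probability $\eta$. Let $Tg(z)$ be the expectation of $g$ at a noisy copy of $z$. Let $L_ig$ be $g$ minus its average over coordinate $i$, and put $\mathrm{Inf}_i(g)=\|L_ig\|_2^2$. The operator $T$ is self-adjoint and commutes with each $L_i$ and with permutations of the coordinates. We use two facts.

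- If $\|g\|_2\le1$, then $\mathrm{Inf}_i(Tg)\le1$ for all $i$, and $\sum_i\mathrm{Inf}_i(Tg)\le1/\eta$.
- (Hypercontractivity.) There is $p>2$, depending only on $|\Omega|$ and $\eta$, such that $\|Tg\|_p\le\|g\|_2$ for all $g$.

Call $g,g':\Omega^R\to[0,1]$ *adjacent* if there are numbers $\kappa(z,z')\ge0$, zero whenever $z$ and $z'$ differ in more than one coordinate, such that

$$g(z)=\sum_{z'}\kappa(z,z'),\qquad g'(z')=\sum_z\kappa(z,z').$$

Adjacency is preserved by permuting the coordinates of both functions, and by averaging adjacent pairs.

**Lemma 3** *For every $\gamma>0$ there is $\theta>0$, depending only on $\gamma$, $\eta$ and $|\Omega|$, with the following property. If $g,g'$ are adjacent and $\|T(g-g')\|_2\ge\gamma$, then $\mathrm{Inf}_i(T(g-g'))\ge\theta$ for some $i$.*

PROOF. Put $D=g-g'$, $\varphi=T^2D$ and $M=\max_i|L_i\varphi|$. If $z,z'$ agree outside coordinate $i$, then

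$$\varphi(z)-\varphi(z')=L_i\varphi(z)-L_i\varphi(z')\le M(z)+M(z').$$

Consequently

$$\|TD\|_2^2=\mathbb E[D\varphi]=|\Omega|^{-R}\sum_{z,z'}\kappa(z,z')\big(\varphi(z)-\varphi(z')\big)\le\mathbb E[(g+g')M]\le2\,\mathbb EM .$$

Let $\iota=\max_i\mathrm{Inf}_i(TD)$. Since $L_i\varphi=T(L_iTD)$, hypercontractivity gives

$$(\mathbb EM)^p\le\sum_i\|L_i\varphi\|_p^p\le\sum_i\mathrm{Inf}_i(TD)^{p/2}\le\iota^{(p-2)/2}/\eta .$$

We may therefore take $\theta=\big(\eta(\gamma^2/2)^p\big)^{2/(p-2)}$. □

**Theorem 4** *Fix a template and $\varepsilon>0$. It is UG-hard to distinguish instances of 2-Stage max Mat with optimum at least $c-\varepsilon$ from instances with optimum at most $c'+\varepsilon$.*

*The instances are bipartite, or one-sided, whenever the template is. In each of their scenarios, the positive edges form a copy of those of a scenario of the template.*

PROOF. By replicating the elements of $\Omega$, assume that every $x_e|\Omega|$ is an integer. For each vertex $v$, condition (3) lets us choose pairwise disjoint sets

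$$\Omega_{e,v}\subseteq\{\omega:v\notin A_\omega\},\qquad|\Omega_{e,v}|=x_e|\Omega|\qquad(e\ni v).$$

For each edge $e=[u,v]$, fix an order of its ends and a bijection $\beta_e:\Omega_{e,u}\to\Omega_{e,v}$.

Choose small constants $\eta,\gamma>0$, let $\theta$ be given by Lemma 3, and choose $0<\delta<\min\{\eta,\gamma\eta\theta^2/4\}$. Take a Unique Games instance for this $\delta$, with alphabet $[R]$. Let $\alpha_b$ be the fraction of its edges incident to $b\in Y$.

We build an instance as follows.

- The vertices are the triples $(b,v,z)\in Y\times V\times\Omega^R$.
- Let $e=[u,v]$ be a positive first-stage edge of the template. Join $(b,u,z)$ to $(b,v,z')$ whenever, for some $i$,
$$z_i\in\Omega_{e,u},\qquad z'_i=\beta_e(z_i),\qquad z'_j=z_j\ \text{ for all }j\ne i. \tag{4}$$
This edge has *type* $e$ and first-stage weight $\alpha_bw_0(e)/|\Omega|^R$.
- To draw a scenario, choose a scenario $s$ of the template, a random $a\in X$ and a uniform $z\in\Omega^R$. Independently for each $v\in V$, choose a neighbor $b_v$ of $a$ and a noisy copy $z^v$ of $z$. Put
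$$\hat v=(b_v,\,v,\,z^v\circ\pi_{ab_v}),\qquad\text{where }(z\circ\pi)_j=z_{\pi(j)}.$$
For each edge $[u,v]$ that is positive in $s$, include the edge $[\hat u,\hat v]$ with weight $w_s([u,v])$ in this scenario.

All other weights are zero. Since $V$, $\Omega$ and $R$ are fixed, the scenarios can be listed in polynomial time. The structural assertions follow by projecting each vertex to its coordinate in $V$.

Suppose first that a labeling $\ell$ satisfies a fraction at least $1-\delta$ of the edges. For every $b$ and every type, take the edges given by (4) with $i=\ell(b)$. They form a matching, because the sets $\Omega_{e,v}$ at each $v$ are disjoint and the maps $\beta_e$ are bijections. This matching has weight $w_0\cdot x$. It leaves $(b,v,z)$ unmatched whenever $v\in A_{z_{\ell(b)}}$.

With probability at least $1-2\eta|V|$, all the edges $[a,b_v]$ are satisfied and coordinate $\ell(a)$ is resampled in no $z^v$. This event is independent of $s$ and $z$. When it occurs, $\hat v$ is unmatched for every $v\in A_{z_{\ell(a)}}$. The optimum is thus at least $(1-2\eta|V|)c$, which is at least $c-\varepsilon$ for small $\eta$.

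Conversely, suppose the Unique Games instance has value at most $\delta$. Let $E_0$ be any matching of positive first-stage edges. For $v\in e$, let $g_{b,e,v}(z)$ be 1 if $(b,v,z)$ is covered by an edge of $E_0$ of type $e$, and 0 otherwise. For $a\in X$, average over the neighbors $b$ of $a$:

$$g_{a,e,v}(z)=\mathbb E_b\,g_{b,e,v}(z\circ\pi_{ab}).$$

Fix $e=[u,v]$. By (4), the functions $g_{b,e,u}$ and $g_{b,e,v}$ are adjacent. Hence so are $g_{a,e,u}$ and $g_{a,e,v}$. Write $D_b$ and $D_a$ for the respective differences. We claim that

$$\mathbb E_a\|TD_a\|_2\le2\gamma. \tag{5}$$

If not, $\|TD_a\|_2\ge\gamma$ with probability at least $\gamma$. Label each such $a$ with a coordinate $i$ given by Lemma 3. Influences are convex, so

$$\mathbb E_b\,\mathrm{Inf}_{\pi_{ab}^{-1}(i)}(TD_b)\ge\theta .$$

This influence is therefore at least $\theta/2$ for a fraction at least $\theta/2$ of the neighbors of $a$. Each $TD_b$ has at most $2/(\eta\theta)$ coordinates of influence at least $\theta/2$. Label $b$ with a random one of them, if there is one. The expected fraction of satisfied edges is at least $\gamma\cdot(\theta/2)\cdot(\eta\theta/2)>\delta$, a contradiction. This proves (5).

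For each $a$ and $z$, define a vector on the edges $e=[u,v]$ of the template by

$$q^{a,z}_e=\min\{Tg_{a,e,u}(z),\,Tg_{a,e,v}(z)\}.$$

Given $a$ and $z$, the vertices $\hat v$ are independent, and $\hat v$ is covered by $E_0$ with probability

$$\sum_{e\ni v}Tg_{a,e,v}(z)\ge q^{a,z}(v).$$

Thus $q^{a,z}$ is a fractional matching. Since $f$ is nondecreasing, the second stage earns at most $\mathbb E_{a,z}\mathbb E f(A_{q^{a,z}})$.

The first stage earns

$$\sum_{e=[u,v]}w_0(e)\,\mathbb E_{a,z}Tg_{a,e,u}(z)\le\mathbb E_{a,z}[w_0\cdot q^{a,z}]+2\gamma\,w_0(E),$$

by (5). The total is at most $\mathbb E_{a,z}\Phi(q^{a,z})+2\gamma w_0(E)$, which is at most $c'+\varepsilon$ for small $\gamma$. □

**Theorem 5** *It is UG-hard to approximate 2-Stage max Mat within any constant ratio greater than 4/5, even in bipartite graphs where every scenario has exactly one positive edge.*

PROOF. We use a template with sides $\{u_1,u_2,m'\}$ and $\{v_1,v_2,m\}$.

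- The four edges $[m,u_i]$ and $[m',v_j]$ have first-stage weight $3/8$, and $x=1/2$ on each of them.
- There are four equally likely scenarios $(i,j)$. In scenario $(i,j)$, the edge $[u_i,v_j]$ has weight 1.
- $\Omega=\{0,1\}$, with $A_0=\emptyset$ and $A_1=\{u_1,u_2,v_1,v_2\}$.

All other weights and entries of $x$ are zero. Condition (3) holds, and $c=3/4+1/2=5/4$.

To bound $c'$, we may assume that $q$ vanishes on edges of first-stage weight zero. Put $t=q(m)$ and $t'=q(m')$, both in $[0,1]$. Since $tt'\le(t+t')/2$,

$$\Phi(q)=\frac38(t+t')+\Big(1-\frac t2\Big)\Big(1-\frac{t'}2\Big)=1-\frac{t+t'}8+\frac{tt'}4\le1.$$

Theorem 4 gives the result. □

The next template is adapted from a four-item allocation example of Feige and Vondrák [8].

**Corollary 6** *On one-sided instances, it is UG-hard to approximate 2-Stage max Mat within any constant ratio greater than 5/6.*

PROOF. Take $O=\{u_1,u_2,v_1,v_2\}$, $B_1=\{m,m'\}$ and $B_2=\{o\}$. The four edges $[m,u_i]$ and $[m',v_j]$ have first-stage weight $1/4$ and $x=1/2$. In each of four equally likely scenarios $(i,j)$, the edges $[o,u_i]$ and $[o,v_j]$ have weight 1. Let $A_0=\{o,u_1,u_2\}$ and $A_1=\{o,v_1,v_2\}$.

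Condition (3) holds, and $c=1/2+1=3/2$. With $t,t'$ as above, $\Phi(q)=1+(t+t'-tt')/4\le5/4$. Theorem 4 applies. □

## 4 Approximation algorithms

We now show that little room is left below the bound of Theorem 5. Consider the following algorithm `ScaleOrWait` for bipartite graphs.

(1) Maximize $w_0\cdot x+\sum_sp_s\,w_s\cdot y^s$ over nonnegative vectors satisfying $x(v)+y^s(v)\le1$ for all $v$ and $s$. Call the optimum $\mathrm{LP}$.

(2) Apply Claim 2 to each of $0$, $\frac78x$ and $x$.

(3) Return the best of the three solutions.

Clearly $\mathrm{LP}$ is at least the optimum of the instance. The next lemma charges the second-stage loss caused by rounding to the value of waiting.

**Lemma 7** *Let $y$ be a fractional matching of a bipartite graph. Let $A$ contain each vertex $v$ independently with probability $P_v=\frac18+\frac78y(v)$. Then, for every scenario $s$,*

$$\mathbb E\,\nu_s(A)\ge\tfrac78\,w_s\cdot y-\tfrac18\,\nu_s(V).$$

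PROOF. Alternating changes along cycles preserve every $y(v)$, and one of the two directions does not decrease $w_s\cdot y$. We may therefore assume that the support of $y$ is a forest. Root its components, and index each edge by its lower endpoint. Let $u_v$ be $\frac78$ times the value of $y$ on the edge above $v$, with $u_v=0$ at a root. If $C(v)$ is the set of children of $v$, then

$$P_v=\tfrac18+u_v+u(C(v))\le1.$$

We construct a random matching of $G[A]$ from the leaves upwards. The edge above $c$ will be used with probability $z_c=u_c-d_c$, where $0\le d_c\le u_c$. Writing $D_v=d(C(v))$, we maintain

$$D_v\le\tfrac18-\min\{\tfrac18,\tfrac5{12}u_v\},\qquad d_c+D_c\le\tfrac18\quad(c\in C(v)). \tag{6}$$

These conditions make $8d$ a fractional matching of the forest. Hence $w_s\cdot d\le\nu_s(V)/8$, and the lemma follows.

Suppose the subtrees of the children of $v$ have been treated, using independent randomness. A child $c$ is *free* if it lies in $A$ and is still unmatched. These events are independent, with probabilities

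$$r_c=P_c-z(C(c))=\tfrac18+u_c+D_c .$$

By the max-flow min-cut theorem, we can match $v$, when it lies in $A$, to a free child with prescribed probabilities $z_c\ge0$ provided that

$$z(B)\le g(B):=P_v\Big(1-\prod_{c\in B}(1-r_c)\Big)\qquad\text{for all }B\subseteq C(v). \tag{7}$$

The function $g$ is nondecreasing and submodular.

Put $\delta_c=\frac18-D_c$ and $l_c=\max\{0,u_c-\delta_c\}$. We first show that $l$ satisfies (7). It suffices to consider a nonempty $B$ on which $l$ is positive. There $r_c=\frac14+l_c$. Put $\lambda=l(B)$ and $\Delta=\sum_{c\in B}\delta_c$.

For $a,b\ge0$ with $a+b\le\frac12$, we have $(\frac34-a)(\frac34-b)\le\frac34-a-b$. Apply this repeatedly, after scaling $l$ down if $\lambda>\frac12$. We obtain

$$g(B)\ge\big(\tfrac18+\lambda+\Delta\big)\big(\tfrac14+\min\{\lambda,\tfrac12\}\big).$$

There are two cases.

- If $\Delta\ge\frac18$, then $\lambda\le\frac34$ because $P_v\le1$. For $\lambda\le\frac12$ the bound is at least $(\lambda+\frac14)^2\ge\lambda$. Otherwise it is at least $\frac34(\lambda+\frac14)\ge\lambda$.
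- If $\Delta<\frac18$, then (6) at the children gives $\delta_c\ge\frac5{12}u_c$ on $B$. Thus $\Delta\ge\frac57\lambda$ and $\lambda<\frac12$. It follows that
$$g(B)-\lambda\ge\tfrac{12}7\lambda^2-\tfrac{25}{56}\lambda+\tfrac1{32}>0,$$
since the discriminant is $-47/3136$.

Now choose a maximal $z$ that satisfies (7) and $l\le z\le u$. Then $d_c\le\delta_c$, which is the second condition in (6).

By submodularity, the union $B$ of the sets that are tight in (7) is tight. By maximality, $z_c=u_c$ outside $B$. Hence $D_v=u(B)-g(B)$. If $B$ is empty, the first condition in (6) holds.

Otherwise put $n=|B|+1$ and $t=\min\{u_v,\frac3{10}\}$. We have $P_v\ge\frac18+t+u(B)$ and $r_c\ge\frac18+u_c$. The inequality of arithmetic and geometric means gives

$$D_v\le\big(\tfrac18+t+u(B)\big)\prod_{c\in B}\big(\tfrac78-u_c\big)-\tfrac18-t\le h_n(t)-\tfrac18-t,$$

where

$$h_n(t)=\Big(\frac78-\frac{3/4-t}n\Big)^n .$$

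It remains to show that $h_n(t)\le\frac14+\frac7{12}t$ on $[0,\frac3{10}]$. As $h_n$ is convex, it suffices to check that $h_n(0)\le0.25$ and $h_n(0.3)\le0.425$.

- For $n=2$, the two values are $0.25$ and $0.4225$.
- For $n=3$, they are below $0.245$ and $0.382$.
- For $n\ge4$, we have $h_n(t)\le(7/8)^4\mathrm e^{-(6-8t)/7}$, so they are below $0.249$ and $0.351$.

Thus $D_v\le\frac18-\frac5{12}t$, which is the first condition in (6). □

**Theorem 8** *In bipartite graphs, `ScaleOrWait` runs in polynomial time and has expected ratio at least 7/9. If in addition the positive edges of each scenario are pairwise non-adjacent, it can be made deterministic and has ratio at least 4/5.*

PROOF. In $A_{7x/8}$, vertex $v$ is present with probability $1-\frac78x(v)\ge\frac18+\frac78y^s(v)$. Apply Lemma 7 to each scenario and use the monotonicity of $\nu_s$. Since $\Phi(0)=f(V)$, we get

$$\Phi(\tfrac78x)+\tfrac18\Phi(0)\ge\tfrac78\,\mathrm{LP}.$$

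One of $\Phi(\frac78x)$ and $\Phi(0)$ is therefore at least $\frac79\mathrm{LP}$, and Claim 2 gives the first assertion.

Under the additional assumption, $\nu_s(A)$ is the total weight of the positive edges of $s$ contained in $A$. So $\Phi$ is an explicit quadratic polynomial, and Claim 2 can be applied deterministically. For every edge $e=[u,v]$,

$$(1-x(u))(1-x(v))+\tfrac14\ge(y^s_e)^2+\tfrac14\ge y^s_e .$$

Hence $\Phi(x)+\frac14\Phi(0)\ge\mathrm{LP}$, and one of $\Phi(x)$ and $\Phi(0)$ is at least $\frac45\mathrm{LP}$. □

Theorems 5 and 8 together give the following.

**Corollary 9** *Assume the Unique Games Conjecture and **NP** $\not\subseteq$ **BPP**. The supremum of the ratios achievable in randomized polynomial time for bipartite 2-Stage max Mat lies in $[7/9,4/5]$. It equals $4/5$ when the positive edges of each scenario are pairwise non-adjacent.*

## 5 Concluding remarks

Under the assumptions of Corollary 9, the gap left in [6] for bipartite matching is reduced to an interval of length $1/45$. For one-sided instances, Corollary 6 and [14] leave an interval of length less than $0.005$.

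The two problems also turn out to behave differently. Since $\mathrm e/(\mathrm e+1)<7/9$, the spanning tree problem is strictly harder to approximate than bipartite matching unless **NP** $\subseteq$ **BPP**. This does not depend on the Unique Games Conjecture.

We have not determined the exact threshold for arbitrary bipartite instances or for spanning trees, and our algorithm does not cover non-bipartite graphs. The most natural next question is whether the ratio 4/5 can be achieved on all bipartite instances. Other tools for combining local choices, such as contention resolution [5] and submodular maximization over matroids [4], may help with the remaining gaps.
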